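# Removing Any Number of Spurious Features without Group Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spurious features are learned early in training, and leading robustness methods exploit this to find and upweight minority examples. With several spurious features, however, suppressing one often strengthens another. We show that this whac-a-mole dilemma is a limitation of reweighting that can be overcome without group labels. First, with $k$ spurious features, every reweighting scheme for two-layer networks with a monotone margin loss needs $e^{\Omega(k)}$ examples, even when all group labels are given. We find the exact exponent. Next, we prove that binary features cannot be divided between two nearly independent parts of the input, however they depend on one another. Finally, we propose SPADE, which uses the early linear model to delete all $k$ features in polynomial time from polynomially many examples. It allows unknown linear mixing, Gaussian noise of unknown covariance, and a nonparametric core feature. Any learner applied afterwards performs as it would on data without spurious features, on all $2^{k+1}$ groups, including those never observed.

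## 1 INTRODUCTION

Gradient methods fit simple functions before complex ones. A network may therefore settle on simple *spurious features* that happen to predict the training labels, and ignore the *core feature* that defines the class (Shah et al., 2020). Real data contain many such features. A city car tends to appear on a city street and also beside a fire hydrant, and a model that is stopped from using the street leans more on the hydrant. Li et al. (2023) call this the *whac-a-mole dilemma*.

The usual remedy is to upweight examples on which the spurious correlation fails. Yang et al. (2024) showed that these examples can be found without annotations. Early in training the network is nearly linear, and its output is dominated by features with a small noise-to-signal ratio. Their method, SPARE, clusters this output and resamples the clusters. It performs well on a benchmark with two spurious features. Their analysis treats one spurious feature per example and gives no guarantee for the retrained model.

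Three obstacles arise with $k$ spurious features: (1) each class has $2^k$ groups, almost all absent from any training set of polynomial size; (2) the features depend on one another, and deleting the direction that the early model uses can leave a nonlinear shortcut behind; and (3) the core feature need not follow any parametric model, so we cannot find the groups by fitting a mixture.

We first prove that reweighting cannot overcome the first obstacle. If each spurious feature disagrees with the label on an $\varepsilon$ fraction of examples, then $(4\varepsilon(1-\varepsilon))^{-k/2+o(k)}$ examples are needed. This holds for adaptive weights computed from the true group labels. At the 95% correlation used by Li et al., each further feature multiplies the requirement by about 2.3.

Next, we show that a spurious feature cannot hide from the early model. If the input is split linearly into two parts that look independent up to fifth order, then every binary feature lies wholly in one part and carries its linear signal with it.

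Finally, we turn this into SPADE (SPlit And DElete). Our main result, Theorem 5.1, shows that SPADE recovers the core feature up to a linear change of coordinates, with polynomial time and data. A further step identifies each spurious feature individually. To our knowledge, this is the first polynomial guarantee for removing an unbounded number of dependent spurious features from a nonparametric task without annotations or multiple environments. It gives an exponential separation between a method with no group labels and reweighting with all of them.

## 2 RELATED WORK

**Reweighting and Group Inference.** Group DRO (Sagawa et al., 2020) reweights annotated groups. GEORGE (Sohoni et al., 2020), JTT (Liu et al., 2021), EIIL (Creager et al., 2021) and SPARE infer the groups first. GEORGE has a guarantee when each group is Gaussian and represented in the data. Byrd and Lipton (2019) and Zhai et al. (2023) show that weights lose their effect at interpolation, whereas our lower bound also covers early stopping. It combines the familiar loss of overlap in high dimension (D'Amour et al., 2021) with a monotonicity argument of the kind used for orthogonally separable data (Phuong and Lampert, 2021). Recently, LaBonte and Muthukumar (2026) proved that one linear shortcut can suppress an XOR feature, and Alavi (2026) analyzed whac-a-mole when only some shortcuts are treated.

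**Removing Subspaces.** Projection methods use attribute labels (Ravfogel et al., 2020; Belrose et al., 2023) or multiple environments (Wang et al., 2022). Independent subspace analysis uses neither (Cardoso, 1998; Theis, 2006; Vempala and Xiao, 2011). We borrow its idea of block-diagonalizing cumulants, and we do so with a random, nearly commuting matrix, following Maehara and Murota (2011). In general, finitely many cumulants can cut a dependent block into pieces, and a spurious piece with no linear signal would be mistaken for core. Theorem 4.2 rules this out.

**Binary Latent Variables.** The identity $z^2=z$ and its relatives underlie the methods of van der Veen and Paulraj (1996) and Kueng and Tropp (2021), whose exact guarantees concern noiseless data. The closest statistical model is that of Jaffe et al. (2018), who learn dependent binary variables under isotropic noise by enumerating tensor eigenpairs, of which there can be exponentially many. We allow unknown noise covariance and an additional core component, and run in polynomial time.

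## 3 PROBLEM FORMULATION

**Features & Groups.** The label $y\in\{\pm1\}$ is uniform, and
$$x=x_0+A\begin{pmatrix}c\\ z+\xi\end{pmatrix}\in\mathbb R^d.\tag{1}$$
Here $c\in\mathbb R^{d-k}$ is the core feature, including its noise, and $z\in\{0,1\}^k$ records which spurious features are present. The two are independent given $y$. The noise $\xi\sim\mathcal N(0,\Sigma_\xi)$ is independent of everything else and may be zero. The invertible matrix $A$, the offset $x_0$, the number $k$, and all the distributions are unknown. We observe $n$ independent copies of $(x,y)$.

The coordinates of $z$ may be dependent. In particular, an attribute with several values is encoded by indicators of all values but one. The model of Yang et al. with isotropic noise is thus a special case of (1).

A *group* is a pair $(y,z)$. Its test examples come from (1) with $c$ drawn from class $y$, whether or not that value of $z$ occurs in training.

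**Early Model & Signal.** For a random vector $g$, define
$$K_g=\tfrac12\sum_{y=\pm1}\operatorname{Cov}(g\mid y),\qquad \bar g=K_g^{-1/2}(g-\mathbb Eg),\qquad \operatorname{sig}(g)=\|\mathbb E[y\bar g]\|.$$
For $g=yv+\mathcal N(0,\sigma^2I)$, the signal is $\|v\|/\sigma$, the inverse of the noise-to-signal ratio.

Following Hu et al. (2020), Yang et al. describe early training by a linear model with the $\ell_2$ loss. We use that model directly. With $\mu=\mathbb E[y\bar x]$, it converges to
$$f^{\rm lin}(x)=\frac{\mu\cdot\bar x}{1+\|\mu\|^2}.$$
A subspace with orthogonal projection $P$ contributes $\|P\mu\|^2/(1+\|\mu\|^2)$ to its average margin.

Let $\Sigma=\operatorname{Cov}(z\mid y=1)$. One parameter $B\ge2$ controls all our bounds. It may be polynomial in $d$, and the algorithm does not need to know it.

**Assumption 3.1 (non-degeneracy).** The matrix $K_c$ is invertible, and

1. $\Sigma\succeq I/B$ and $K_{z+\xi}\preceq BI$;
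2. $|\Pr(z_j=1\mid y=1)-\frac12|\ge1/B$ for every $j$;
3. $\mathbb E\|\bar x\|^{16}\le B$.

The second condition says that each feature has a majority value. The third implies $d\le B$. We assume no lower bound on group probabilities, no separation between groups, and no bound on the condition number of $A$.

**Assumption 3.2 (spurious features are simple).** Link features $j$ and $l$ when $|\Sigma_{jl}|\ge1/B$. For a given threshold $\rho\ge0$, every connected component contains a feature with $\operatorname{sig}(z_j+\xi_j)\ge\rho+1/B$. In addition, at least one of the following holds:

- (a) $\operatorname{sig}(c)\le\rho-1/B$;
- (b) the third central moments of $c$ given $y=1$ vanish.

Case (a) is the comparison of noise-to-signal ratios made by Yang et al. It includes every core feature with equal class means, such as a parity. Case (b) includes their Gaussian core feature at any strength.

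**Worst-group Error.** We write $\operatorname{Err}_{wg}(f)$ for the largest value of $\Pr(yf(x)\le0)$ over all groups. On the two groups with a fixed $z$, any classifier is a randomized function of $c$. Hence nothing is lost by using the core feature alone.

Throughout, $a\lesssim b$ means $a\le B^{C}b$ for an absolute constant $C$.

## 4 INVESTIGATING LEARNING WITH MANY SPURIOUS FEATURES

We first show that reweighting fails on very simple instances of (1). We then establish the structural fact that makes an efficient method possible.

### 4.1 Reweighting Needs Exponentially Many Examples

Let $x=(c,a)$ with $a=2z-\mathbf 1$, where the $a_j$ are independent given $y$ and $\Pr(a_j\ne y)=\varepsilon$. Consider a network $f(x)=\sum_r u_r\phi(w_r\cdot x)$ of any width.

A *reweighting scheme* follows, at time $t$, the negative gradient of
$$\sum_i\pi_{i,t}\,\ell(y_if(x_i)),\qquad \pi_{i,t}\ge0.$$
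The loss $\ell$ is continuously differentiable and nonincreasing, as cross-entropy is. The weights are locally bounded in $t$ and may depend on anything, including group labels, other models, and the training history. Weight decay on the trained parameters is allowed. This covers the weighting and sampling rules of Section 2.

**Theorem 4.1.** *Fix $\varepsilon\in(0,\frac12)$, $\gamma\in(0,1)$, and a sub-Gaussian core distribution. Let*
$$I_\varepsilon=-\tfrac12\log\big(4\varepsilon(1-\varepsilon)\big),\qquad n\le e^{(1-\gamma)I_\varepsilon k},\qquad k\to\infty.$$
*With probability $1-o(1)$ over the training set, every reweighting scheme has $\operatorname{Err}_{wg}=1-o(1)$ in each of the following settings.*

1. *The activation is nondecreasing and Lipschitz. The first layer is trained by gradient steps from a symmetric initialization, in which neurons come in pairs with equal $w_r$ and opposite $u_r$. The conclusion holds at all times.*
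2. *The activation is ReLU. Both layers are trained by gradient flow from $|u_r|=\|w_r\|>0$ with $\sum_r\|w_r\|^2=o(k^{-1/2})$. The conclusion holds whenever each class has a training example with margin at least 1.*

The proof is in Appendix A.2, where we also show that $I_\varepsilon$ cannot be replaced by a larger constant. Below the threshold, most spurious features agree with the label on *every* training example. There are many counterexamples to each feature, but upweighting them reinforces the others.

### 4.2 Spurious Features Cannot Hide from the Early Model

A natural alternative is to delete the direction used by $f^{\rm lin}$. In the example above, with a core feature of zero signal, this replaces $a_j$ by $a_j-\frac1k\sum_la_l$. No linear signal remains. Yet the average cube of these coordinates converges to $-8\varepsilon(1-\varepsilon)(1-2\varepsilon)y$, so the shortcut is still almost perfectly predictive. We need the whole spurious subspace, and the early model supplies only one vector.

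Let $T_q$ be the $q$-th cumulant tensor of $\bar x$ given $y=1$. Call an orthogonal projection $P$ an *$\eta$-split* if
$$|T_q(t_1,\dots,t_q)|\le\eta\qquad(q=3,4,5)$$
for all unit vectors with $t_1\in\operatorname{range}P$ and $t_2\in\ker P$. Let $e_j$ be the vector that reads out feature $j$, so that $e_j\cdot\bar x=z_j+\xi_j-\mathbb Ez_j$.

**Theorem 4.2 (features are indivisible).** *Under Assumption 3.1, for every $\eta$-split $P$ with $\eta\le1$ there is a set $J\subseteq[k]$ such that*
$$\|e_j-Pe_j\|\lesssim\sqrt\eta\quad(j\in J),\qquad \|Pe_l\|\lesssim\sqrt\eta\quad(l\notin J).$$
*Moreover, $|\Sigma_{jl}|\lesssim\sqrt\eta$ for $j\in J$ and $l\notin J$.*

The proof is in Appendix A.3. Order five suffices for every $k$ and every dependence structure. Under Assumption 3.2, any part of the spurious subspace that splits off therefore contains a whole connected component of features, and makes a visible contribution to the early output.

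## 5 SPADE: DELETING ALL SPURIOUS FEATURES AT ONCE

SPADE cuts the input into nearly independent blocks and uses the early model to decide which blocks to delete. A *slice* of a tensor is a matrix obtained by fixing all but its first two indices.

> **Algorithm 1: SPlit And DElete (SPADE)**
>
> **Input:** $n$ examples $(x_i,y_i)$ and a threshold $\rho$.
>
> **Stage 1: Splitting**
>
> 1. Form the empirical versions $\hat x,\hat\mu,\hat T_3,\hat T_4,\hat T_5$ of $\bar x,\mu,T_3,T_4,T_5$.
> 2. For symmetric $X$, let $\hat Q(X)=\sum_M\|XM-MX\|_F^2$, summed over the slices $M$ of the three tensors.
> 3. Draw a symmetric Gaussian matrix $X$ with density proportional to $\exp(-\frac12\|X\|_F^2-\frac n2\hat Q(X))$.
> 4. Cut its sorted eigenvalues at every gap larger than $n^{-1/4}$. The resulting spectral projections are the *blocks*.
>
> **Stage 2: Deleting**
>
> 5. Delete each block $P$ with $\|P\hat\mu\|>\rho$ and $\|\hat T_3(P\cdot,P\cdot,P\cdot)\|_F>n^{-1/4}$.
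>
> **Output:** $\Phi(x)$, the coordinates of $\hat x$ in an orthonormal basis of the remaining blocks.

**Recovering the Core Feature.** The algorithm uses only linear algebra and runs in time polynomial in $n$ and $d$.

**Theorem 5.1 (main result).** *There is an absolute constant $C$ with the following property. Suppose Assumptions 3.1 and 3.2 hold, $\delta\in(0,1)$, and $n\ge B^C/\delta^2$. With probability at least $1-1/B$, SPADE returns an affine map $\Phi:\mathbb R^d\to\mathbb R^{d-k}$ such that, for some orthogonal matrix $U$,*
$$\|\Phi(x)-U\bar c\|\le\delta\,(1+\|\bar c\|+\|\xi\|)\tag{2}$$
*for all $c$, all $\xi$, and all $z\in\{0,1\}^k$.*

**Corollary 5.2 (training as if there were no spurious features).** *Suppose also that $\bar c$ contains an independent $\mathcal N(0,I/B)$ summand. Let $\mathcal A$ be any learning algorithm that uses $N$ examples. Run SPADE with $n\ge B^{C}N^2/\delta^2$, and run $\mathcal A$ on $N$ fresh examples $(\Phi(x),y)$.*

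*This run can be coupled with a run on clean examples $(U\bar c,y)$ so that, with probability at least $1-1/B-\delta$, both return the same classifier $h$, and*
$$\operatorname{Err}_{wg}(h\circ\Phi)\le\max_{y}\Pr\big(y\,h(U\bar c)\le0\mid y\big)+\delta.$$

The proofs are in Appendix A.4. The rotation $U$ has no effect on a fully connected network trained by gradient descent from an isotropic initialization. The instances of Theorem 4.1, with a Gaussian or noisy XOR core, satisfy all these assumptions with $B=\operatorname{poly}(k)$. This gives the exponential separation.

Some distinction like Assumption 3.2 is necessary. Let $x$ consist of two bits that independently agree with the label with probability $1-\varepsilon$. Either could be the core. Suppose a learner predicts $+1$ on $(1,0)$ with probability $p$. Its expected worst-group error is at least $(1-\varepsilon)(1-p)$ if the first bit is the core, and at least $(1-\varepsilon)p$ otherwise. In both cases the core alone achieves error $\varepsilon$.

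**Discovering Each Spurious Feature.** The deleted subspace can be resolved into individual features. In orthonormal coordinates on this subspace, consider the operators
$$Lf=p\,f+b\cdot\nabla f+\operatorname{tr}(H\nabla^2f),\tag{3}$$
where $p$ is a polynomial of degree at most 2, $b$ is an affine vector field, and $H$ is a constant symmetric matrix. Map the coefficients of $L$ linearly to the class-1 averages of $Lf$, over all monomials $f$ of degree at most 6.

Draw two standard Gaussian elements from the span of the $k$ least right singular vectors of this map. Let $M_1,M_2$ be the matrices of the quadratic parts of their polynomials $p$. The unit eigenvectors of $M_1M_2^{-1}$ define affine scores $h_1(x),\dots,h_k(x)$.

**Theorem 5.3.** *In the setting of Theorem 5.1, suppose also that the monomials $1$, $z_j$, $z_jz_l$ $(j<l)$ have second-moment matrix at least $I/B$ given $y=1$. With probability at least $1-2/B$, after reordering and changing signs,*
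$$\big|h_j(x)-\overline{z_j+\xi_j}\big|\le\delta\,(1+\|\bar c\|+\|\xi\|)$$
*for every $j$ and all $c,\xi,z$.*

The proof is in Appendix A.5. Within each class, $z_j+\xi_j$ is a mixture of two Gaussians, corresponding to the majority and the minority for feature $j$. Group inference over $2^k$ groups thus reduces to $k$ one-dimensional clustering problems of the kind that SPARE addresses.

## 6 CONCLUSION

With many spurious features, reweighting needs exponentially many examples even when the groups are known. The early linear model, together with low-order cumulants, is enough to find and remove all of them with polynomially many examples and no group labels.

The results have limits. The lower bound concerns two-layer networks and monotone losses, so it does not cover the $\ell_2$ loss. The upper bound assumes linear mixing and independence of core and spurious features given the label. We have not optimized its exponents or tested SPADE experimentally.

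## A PROOFS OF THE THEOREMS

### A.1 Notation

Write $s=z+\xi$, and write $O_B(\eta)$ for a quantity of norm $\lesssim\eta$. Since $d\le B$, the usual norms on tensors and polynomials of bounded order are equivalent up to such factors. The constant $C$ in each theorem is chosen last.

Conditional independence gives $K_x=A\operatorname{diag}(K_c,K_s)A^\top$. Hence
$$\bar x=O_c\bar c+O_s\bar s$$
for an orthogonal matrix $[O_c\ O_s]$. Put $\Pi_c=O_cO_c^\top$ and $\Pi_s=O_sO_s^\top$, and define
$$\sigma_j=\operatorname{Cov}(\bar x,z_j\mid y=1),\qquad \tau_j=1-2\Pr(z_j=1\mid y=1).$$
The $e_j$ are the columns of $O_sK_s^{1/2}$, and the $\sigma_j$ are the columns of $O_sK_s^{-1/2}\Sigma$. We have $I/(2B)\preceq\Sigma/2\preceq K_s\preceq BI$. Both families are therefore bases of $\operatorname{range}\Pi_s$, with all singular values $\gtrsim1$ and $\lesssim1$. Also $e_j\cdot\sigma_l=\Sigma_{jl}$ and $|\tau_j|\gtrsim1$.

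We use the Weyl and Davis–Kahan theorems in the following form (Stewart and Sun, 1990).

**Fact A.1.** *Let the spectrum of a symmetric matrix be divided into two sets at distance at least $g$. A symmetric perturbation of Frobenius norm $\eta\le g/4$ moves each eigenvalue by at most $\eta$. It moves the two spectral projections by $O(\eta/g)$ in Frobenius norm.*

### A.2 Proof of Theorem 4.1

Put $t=\frac12\log\frac{1-\varepsilon}{\varepsilon}$ and $\beta=\gamma I_\varepsilon/(2t)$. Since $\mathbb Ee^{-tya_j}=e^{-I_\varepsilon}$,
$$\Pr\Big(y\sum_ja_j\le\beta k\Big)\le e^{-(1-\gamma/2)I_\varepsilon k}.$$
By union bounds, with probability $1-o(1)$ all training examples satisfy $y_i\sum_ja_{ij}\ge\beta k$ and $\|c_i\|=O(\sqrt k)$.

Consider $x_*=(c_*,-y_*\mathbf 1)$, from a group in which every spurious feature disagrees with the label. A $1-o(1)$ fraction of this group has $\|c_*\|\le k^{1/4}$. For these points and all $i$,
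$$-y_*y_i\,x_i\cdot x_*\ge\beta k-O(k^{3/4})\ge\theta\|x_i\|\|x_*\|,\tag{4}$$
where $\theta\in(0,1]$ is a constant.

The sign $\zeta_r$ of $u_r$ is constant in both settings. In the second, the flow preserves $|u_r|=\|w_r\|$, so $|\dot u_r|$ is at most a locally bounded multiple of $|u_r|$ and $u_r$ never vanishes.

As $\ell'\le0$ and $\phi'\ge0$, the negative loss gradient in $w_r$ is a nonnegative combination of the vectors $\zeta_ry_ix_i$. Thus $w_r=\kappa w_r(0)+\Delta_r$, where $\Delta_r$ is such a combination and $\kappa\in[0,1]$ accounts for weight decay. By (4) and the triangle inequality,
$$y_*\zeta_r\,\Delta_r\cdot x_*\le-\theta\|\Delta_r\|\|x_*\|.\tag{5}$$

*Setting 1.* Monotonicity of $\phi$ and (5) give
$$y_*f(x_*)\le y_*\sum_ru_r\phi(\kappa w_r(0)\cdot x_*)=0,$$
because paired neurons cancel.

*Setting 2.* Let $\alpha_r=\|w_r(0)\|$ and $R_r=\|w_r\|$. By (5),
$$y_*\zeta_r\,w_r\cdot x_*\le(2\alpha_r-\theta R_r)\|x_*\|.$$
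A neuron with $\zeta_r=y_*$ contributes at most $R_r(2\alpha_r-\theta R_r)_+\le\alpha_r^2/\theta$ to $y_*f(x_*)/\|x_*\|$. A neuron with $\zeta_r=-y_*$ contributes at most $2\alpha_rR_r-\theta R_r^2\le2\alpha_r^2/\theta-\theta R_r^2/2$. Hence
$$\frac{y_*f(x_*)}{\|x_*\|}\le\frac2\theta\sum_r\alpha_r^2-\frac\theta2\sum_{\zeta_r=-y_*}R_r^2.$$
A training example $x_i$ of class $-y_*$ with margin at least 1 forces the last sum to be at least $1/\|x_i\|=\Omega(k^{-1/2})$. The right side is then negative for large $k$. ∎

**Sharpness.** Let $k$ be even, $n\ge e^{(1+\gamma)I_\varepsilon k}$, and $c=yv+\mathcal N(0,I)$ with $v\neq0$. The event $\sum_ja_j=0$ has probability
$$\binom{k}{k/2}(\varepsilon(1-\varepsilon))^{k/2}\ge\frac{e^{-I_\varepsilon k}}{k+1},$$
so with high probability exponentially many examples satisfy it. On this event, $yx$ has mean $(v,0)$.

Give these examples equal weight and all others weight zero. In setting 1, with $\phi(t)=t$ and cross-entropy, one step produces a linear classifier whose direction is exponentially close to $(v,0)$. Its worst-group error tends to the optimum.

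### A.3 Proof of Theorem 4.2

Let $Z=O_sK_s^{-1/2}z$, so that $e_j\cdot Z=z_j$, and let $\Lambda(t)=\log\mathbb E[e^{t\cdot Z}\mid y=1]$. Cumulants add over independent summands, and Gaussian cumulants vanish above order two. So for $q\ge3$, the tensor $T_q(e_j,\cdot,\dots,\cdot)$ equals the corresponding derivative of $\Lambda$ at zero.

Fix $j$, and drop it from $e_j,\sigma_j,\tau_j$. Under every exponential tilt, $z_j$ remains Bernoulli. Its variance is therefore determined by its mean:
$$\partial_e^2\Lambda=\partial_e\Lambda\,(1-\partial_e\Lambda).$$
Differentiating once, twice and three times at zero gives, for all vectors $a,b,b'$,
$$T_3(e,e,a)=\tau\,\sigma\cdot a,\tag{6}$$
$$T_4(e,e,a,b)=\tau T_3(e,a,b)-2(\sigma\cdot a)(\sigma\cdot b),\tag{7}$$
$$\begin{aligned}T_5(e,e,a,b,b')={}&\tau T_4(e,a,b,b')-2(\sigma\cdot a)T_3(e,b,b')\\&-2(\sigma\cdot b)T_3(e,a,b')-2(\sigma\cdot b')T_3(e,a,b).\end{aligned}\tag{8}$$

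Call a cumulant *mixed* if one argument lies in $\operatorname{range}P$ and another in $\ker P$. By symmetry of $T_q$, mixed cumulants whose arguments have norm $\lesssim1$ are $O_B(\eta)$.

Let $P^\perp=I-P$ and $J=\{j:\|P\sigma_j\|>\|P^\perp\sigma_j\|\}$. Suppose $j\notin J$, and put $a=P^\perp\sigma/\|P^\perp\sigma\|$. Then $\sigma\cdot a\ge\|\sigma\|/\sqrt2\gtrsim1$. Let $b,b'$ be unit vectors in $\operatorname{range}P$.

Both cumulants in (7) are mixed, so
$$\|P\sigma\|\lesssim\eta.\tag{9}$$
Every cumulant in (8) is mixed except $T_3(e,b,b')$, so $|T_3(e,b,b')|\lesssim\eta$ as well.

Now apply (6) to an arbitrary feature $i$. Adding and removing mixed terms gives
$$\tau_i\,\sigma_i\cdot Pe=T_3(Pe,e_i,e_i)=T_3(e,Pe_i,Pe_i)+O_B(\eta)=O_B(\eta).$$
Since $|\tau_i|\gtrsim1$, we have $|\sigma_i\cdot Pe|\lesssim\eta$ for every $i$. The vector $e$ is a combination of the $\sigma_i$ with coefficients $O_B(1)$. Therefore
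$$\|Pe\|^2=e\cdot Pe\lesssim\eta.$$

For $j\in J$, the same argument applies with $P$ and $P^\perp$ exchanged. Finally, for $j\in J$ and $l\notin J$, (9) gives
$$|\Sigma_{jl}|\le|e_j\cdot P\sigma_l|+|P^\perp e_j\cdot\sigma_l|\lesssim\sqrt\eta.\qquad∎$$

### A.4 Proof of Theorem 5.1 and Corollary 5.2

**Step 1: Estimation.** Apply Chebyshev's inequality and Assumption 3.1. With probability at least $1-1/(4B)$, the class proportions and the class-conditional moments of $\bar x$ up to order 8 are all estimated with error $O_B(n^{-1/2})$. Fix a sample with this property.

Let $m'$ and $K'$ be the empirical mean and pooled covariance of $\bar x$. Then $m'=O_B(n^{-1/2})$ and $K'=I+O_B(n^{-1/2})$. Any two whitening maps differ by an orthogonal matrix, so $\hat x=O'K'^{-1/2}(\bar x-m')$ with $O'$ orthogonal. Absorb $O'$ into $[O_c\ O_s]$.

Now $\hat x-\bar x$ is an affine function of $\bar x$ with coefficients $O_B(n^{-1/2})$. Cumulants are polynomials in moments, so
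$$\|\hat\mu-\mu\|+\sum_{q=3}^5\|\hat T_q-T_q\|_F\lesssim n^{-1/2}.\tag{10}$$

**Step 2: $X$ nearly preserves the spurious subspace.** Define $Q$ like $\hat Q$, using the true tensors, and let $F(X)=\|X\|_F^2+n\hat Q(X)$. The Gaussian matrix $X$ satisfies $\mathbb EF(X)=d(d+1)/2$. By Markov's inequality and (10), with probability at least $1-1/(4B)$,
$$\|X\|_F\lesssim1,\qquad Q(X)^{1/2}\lesssim n^{-1/2}.\tag{11}$$

By (7), $\sigma_j\sigma_j^\top$ is a linear combination of slices of $T_3$ and $T_4$ with coefficients $O_B(1)$. Hence
$$X\sigma_j\sigma_j^\top-\sigma_j\sigma_j^\top X=O_B(n^{-1/2}).$$
Multiply on the left by $\Pi_c$ and on the right by $\sigma_j$ to get $\|\Pi_cX\sigma_j\|\lesssim n^{-1/2}$. The $\sigma_j$ form a well-conditioned basis, so
$$\|\Pi_cX\Pi_s\|_F\lesssim n^{-1/2}.\tag{12}$$

**Step 3: No block mixes core and spurious directions.** By conditional independence, every true slice commutes with $\Pi_s$. So $Q(\Pi_s)=0$, and (10) gives $F(\Pi_s)\lesssim1$.

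Write $X=X'+t\Pi_s$, with $X'$ Frobenius-orthogonal to $\Pi_s$. Given $X'$, the scalar $t$ is Gaussian with variance $1/F(\Pi_s)\gtrsim1$. It shifts every eigenvalue of $O_s^\top XO_s$ and leaves $O_c^\top XO_c$ unchanged. The probability that these two spectra come within distance $g$ is therefore at most $d^2gF(\Pi_s)^{1/2}$. This is at most $1/(4B)$ for some $g\gtrsim1$.

Assume from now on that (11) holds and that the spectra are $g$ apart. Apply Fact A.1 to $\Pi_cX\Pi_c+\Pi_sX\Pi_s$, using (12). The eigenvalues of $X$ divide into $k$ of *spurious type* and $d-k$ of *core type*, at distance at least $g/2>n^{-1/4}$ from each other. Each block thus has a single type, and the sum $\hat\Pi_s$ of the spurious-type blocks satisfies
$$\|\hat\Pi_s-\Pi_s\|_F\lesssim n^{-1/2}.\tag{13}$$

**Step 4: Exactly the spurious-type blocks are deleted.** Let $P$ be a block and $M$ a true slice. In an eigenbasis of $X$, with eigenvalues $\lambda_i$, we have $(XM-MX)_{il}=(\lambda_i-\lambda_l)M_{il}$. Eigenvalues inside and outside the block differ by more than $n^{-1/4}$. Hence, by (11),
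$$\sum_M\|PM(I-P)\|_F^2\le n^{1/2}Q(X)\lesssim n^{-1/2}.$$
So $P$ is an $\eta$-split with $\eta\lesssim n^{-1/4}$. Let $J$ be the set given by Theorem 4.2.

Suppose $P$ has spurious type. By (13), a unit vector $v$ in its range has $\|\Pi_sv\|\ge\frac12$. Then $|e_j\cdot v|\gtrsim1$ for some $j$, so $J$ is nonempty.

By the last assertion of Theorem 4.2, no link joins $J$ to its complement. Thus $J$ contains a whole connected component. By Assumption 3.2, it contains some $j$ with
$$\frac{|e_j\cdot\mu|}{\|e_j\|}=\operatorname{sig}(z_j+\xi_j)\ge\rho+\frac1B.$$
Since $Pe_j=e_j+O_B(n^{-1/8})$ and $\|\mu\|\lesssim1$,
$$\|P\hat\mu\|\ge\rho+\frac1B-O_B(n^{-1/8})>\rho.$$
Moreover, (6) gives
$$\hat T_3(Pe_j,Pe_j,Pe_j)=\tau_j\Sigma_{jj}+O_B(n^{-1/8}),$$
and $|\tau_j\Sigma_{jj}|\gtrsim1$. Both tests are passed, and $P$ is deleted.

Suppose $P$ has core type. Then $\|P\Pi_s\|\lesssim n^{-1/2}$ by (13). In case (a),
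$$\|P\hat\mu\|\le\operatorname{sig}(c)+O_B(n^{-1/2})<\rho.$$
In case (b), $T_3$ vanishes on $\operatorname{range}\Pi_c$, so $\|\hat T_3(P\cdot,P\cdot,P\cdot)\|_F=O_B(n^{-1/2})<n^{-1/4}$. In either case $P$ is kept.

**Step 5: The output.** We have $\Phi(x)=W^\top\hat x$, where $W$ has $d-k$ orthonormal columns and $WW^\top=I-\hat\Pi_s$. By (13), $W^\top O_s=O_B(n^{-1/2})$, and $W^\top O_c$ is within $O_B(n^{-1/2})$ of an orthogonal matrix $U$.

By Step 1, $\Phi(x)-U\bar c$ is then an affine function of $(\bar c,\bar s)$ with coefficients $O_B(n^{-1/2})$. For every $z\in\{0,1\}^k$ we have $\|\bar s\|\lesssim1+\|\xi\|$. This proves (2), with total failure probability at most $3/(4B)$. ∎

**Proof of Corollary 5.2.** Apply the theorem with accuracy $\delta'$. Write $\bar c=c_0+\omega$, where $\omega\sim\mathcal N(0,I/B)$ is the independent summand.

Given $(c_0,\xi,z)$, both $\Phi(x)$ and $U\bar c$ are Gaussian. By (2), their means differ by at most $\delta'(1+\|c_0\|+\|\xi\|)$. Their covariances are $I/B+O_B(\delta')$ and $I/B$. Pinsker's inequality, followed by averaging over $c_0$ and $\xi$, shows that in every group the two laws are within total variation distance $O_B(\delta')$.

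Choose $\delta'$ so that this distance is at most $\delta/N$. The $N$ training examples can then be coupled to agree with probability at least $1-\delta$. The same bound, applied to a test example from each group, gives the error estimate. ∎

### A.5 Proof of Theorem 5.3

All expectations are conditional on $y=1$. We first find the kernel of the population map
$$\mathcal M:L\mapsto\big(\mathbb E\,Lf(s)\big)_{\deg f\le6}.$$

**Step 1: Removing the noise.** Let $\mathcal Gf(z)=\mathbb E_\xi f(z+\xi)$. This operator is invertible on polynomials of bounded degree, with $\|\mathcal G\|,\|\mathcal G^{-1}\|\lesssim1$. It commutes with derivatives, and Gaussian integration by parts gives
$$\mathcal G(s_jf)=\big(z_j+(\Sigma_\xi\nabla)_j\big)\mathcal Gf.$$
Hence $\tilde L=\mathcal GL\mathcal G^{-1}$ again has the form (3), with the same quadratic part of $p$. The map $L\mapsto\tilde L$ and its inverse have norm $\lesssim1$, and
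$$\mathbb E\,Lf(s)=\mathbb E\,\tilde L(\mathcal Gf)(z).$$

**Step 2: The kernel and its gap.** Suppose $\|\mathcal ML\|\le\eta$, and let $(p,b,H)$ be the coefficients of $\tilde L$. Then $\mathbb E\tilde Lf(z)=O_B(\eta)$ for every $f$ of degree at most 6 with bounded coefficients.

Let $\psi_j=(z_j^2-z_j)(2z_j-1)$. On $\{0,1\}^k$ we have $\psi_j=0$ and $\partial_j\psi_j=1$. We use three families of test functions in turn.

1. For $f=\psi_j\psi_l$, both $f$ and $\nabla f$ vanish on the cube, and $\tilde Lf=2H_{jl}$ there. So $H=O_B(\eta)$.
2. For $f=\psi_jg$ with $g\in\{1,z_1,\dots,z_k\}$, we obtain $\mathbb E[b_j(z)g(z)]=O_B(\eta)$. The second-moment assumption gives $b=O_B(\eta)$.
3. Write $p=\sum_j\lambda_j(z_j^2-z_j)+p_0$ with $p_0$ multilinear. For multilinear monomials $f$ of degree at most 2, we obtain $\mathbb E[p_0f]=O_B(\eta)$. So $p_0=O_B(\eta)$.

Conversely, multiplication by $\sum_j\lambda_j(z_j^2-z_j)$ gives zero on the cube. Thus $\ker\mathcal M$ has dimension $k$, and all other singular values of $\mathcal M$ are $\gtrsim1$. The kernel is parametrized by $\lambda$, with distortion $\lesssim1$.

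Changing coordinates from $s$ to $\bar s$, or to a rotation of $\bar s$, preserves these conclusions. In the new coordinates, the quadratic part of the kernel element with parameter $\lambda$ has matrix
$$E\operatorname{diag}(\lambda)E^\top,$$
where the columns of $E\in\mathbb R^{k\times k}$ represent the vectors $e_j$.

**Step 3: Recovering the features.** By (13) and Step 1 of Appendix A.4, the empirical map is within $O_B(n^{-1/2})$ of $\mathcal M$ in such coordinates. Only moments up to order 8 are involved. By Fact A.1 applied to $\mathcal M^\top\mathcal M$, the selected singular subspace is within $O_B(n^{-1/2})$ of the kernel.

Generate the two Gaussian elements by projecting standard Gaussian vectors onto the selected subspace, and compare them with the projections onto the kernel. With probability at least $1-1/(2B)$,
$$M_i=ED_iE^\top+O_B(n^{-1/2})\qquad(i=1,2).$$
The diagonals of $D_1$ and $D_2$ are independent centered Gaussian vectors whose covariance eigenvalues are $\gtrsim1$ and $\lesssim1$.

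We finish with the standard simultaneous diagonalization argument (Leurgans et al., 1993). Apply Gaussian tail and anti-concentration bounds, first to $D_2$ and then to $D_1$ given $D_2$. With probability at least $1-1/(2B)$, we have $\|D_1\|,\|D_2\|,\|D_2^{-1}\|\lesssim1$, and the diagonal entries of $D_1D_2^{-1}$ have pairwise gaps $\gtrsim1$. Then
$$E^{-1}M_1M_2^{-1}E=D_1D_2^{-1}+O_B(n^{-1/2}).$$

The Gershgorin discs of this real matrix are disjoint, so its eigenvalues are real and simple. The eigenvector equation shows that each unit eigenvector is within $O_B(n^{-1/2})$ of a signed coordinate vector. Hence the unit eigenvectors of $M_1M_2^{-1}$ are $\pm e_j/\|e_j\|+O_B(n^{-1/2})$.

Since $e_j\cdot\bar x/\|e_j\|=\overline{z_j+\xi_j}$, the claim follows as in Step 5 of Appendix A.4. ∎
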